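\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Al}{\operatorname{Al}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Quantization Changes the Classifier Learned by\\ Distributed Adversarial Training: the $\ell_2$, $\ell_3$ and $\ell_\infty$ Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed adversarial training (DAT) passes the gradients of $M$ workers through an unbiased $b$-bit quantizer and then through the LAMB optimizer. Existing analyses treat the quantizer as a source of variance, which affects how well the loss is minimized. We ask whether it also affects \emph{which} robust classifier is learned. For $d$-dimensional linear classifiers trained with large batches on robustly separable data, it does, and the outcome is governed by $\lambda=M2^b/\sqrt d$. Up to explicit errors, which depend on how evenly the gradients spread over the coordinates, DAT maximizes the robust margin in the $\ell_\infty$ norm when $\lambda\gg1$, in the $\ell_2$ norm when $\lambda\ll1-\beta_2$, and in the $\ell_3$ norm in between. With a single ternary quantizer and momentum parameters near one, the $\ell_3$ law holds on every robustly separable dataset. Near $\lambda=1$ the limit can depend on the initialization, in a way that no norm describes. We also determine the worst-case robust radius in each phase up to a constant factor. In particular, adding workers can shrink the robustness gained beyond the training radius by an arbitrarily large factor.
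\end{abstract}

\section{Introduction}

Adversarial training (AT) fits a model to worst-case perturbations of its inputs \citep{madry}. When many models fit the perturbed data, the optimizer selects one, and its choice affects robustness \citep{faghri,tsilivis}. To run AT on many machines, \citet{dat} introduced DAT. In this method the workers compress their gradients with the randomized quantizer of \citet{qsgd}. The average of the messages is fed to LAMB \citep{lamb}, which combines Adam \citep{adam} with a layerwise adaptive learning rate (LALR). Their guarantee concerns stationarity, and the quantizer enters it through the variance term $\min\{d/4^b,\sqrt d/2^b\}$.

\paragraph{Motivation and challenges.}
The numbers of bits and workers are usually dictated by the hardware. Since the quantizer is unbiased, one may expect them to affect only the speed of training. We ask:
\begin{center}
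\emph{Do the numbers of bits and workers change the classifier that DAT selects?}
\end{center}
A heuristic suggests that they do. Adam moves coordinate $j$ by roughly $\E\hat g_j/(\E\hat g_j^2)^{1/2}$ \citep{balles}. For exact gradients this is $\operatorname{sign}(g_j)$, which gives steepest descent in $\ell_\infty$. If $g_j$ is rounded at random to $0$ or $\pm\Delta$, then $\E\hat g_j^2=\Delta|g_j|$. The step becomes proportional to $\operatorname{sign}(g_j)|g_j|^{1/2}$, which gives steepest descent in $\ell_3$.

There are two obstacles to a proof. \emph{First}, with fixed momentum parameters the moving averages never converge, and LALR divides them by a random norm that couples all coordinates. \emph{Second}, the heuristic is not always right. It misses an entire phase, and for some parameters the algorithm maximizes no margin at all.

\paragraph{Contributions.}
Our results are as follows.

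\textbf{\textit{(i)}} We show that the mean update of quantized Adam or LAMB has three phases, in which it approximates steepest descent in $\ell_2$, $\ell_3$ and $\ell_\infty$ (Theorem~\ref{th:geometry}). This statement does not depend on the model.

\textbf{\textit{(ii)}} For linear classifiers, we prove the corresponding almost sure margin guarantees for the discrete algorithm with fixed momentum parameters (Theorem~\ref{th:margin}). We also show that an exact max-margin law for all parameters is impossible (Theorem~\ref{th:window}).

\textbf{\textit{(iii)}} We find the worst-case robust radius of the learned classifier in each phase, with examples that match up to a constant factor (Corollary~\ref{co:radius}).

\section{Related Work}

\paragraph{Implicit bias of adaptive methods.}
On separable data, gradient descent maximizes the $\ell_2$ margin \citep{soudry}, and sampling noise does not change this \citep{nacson}. Steepest descent in a norm maximizes the margin in that norm \citep{telgarsky,gunasekar}. The last step of our proof follows their argument, with the smoothed margin of \citet{ji}.

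The closest result is that of \citet{zzc}: full-batch Adam without a stability constant maximizes the $\ell_\infty$ margin. With a positive stability constant the eventual limit is Euclidean \citep{wang}, and \citet{fan} describe the passage between the two behaviors. The learning rate schedule also matters \citep{gronich}, as does mini-batching \citep{baek,litang}. In particular, \citet{baek} show that per-sample Adam can leave the $\ell_\infty$ solution, and describe a proxy algorithm through a data-dependent quadratic norm. These works use unquantized gradients. To our knowledge, neither the $\ell_3$ law nor the dependence on bits and workers has appeared before.

\paragraph{Training robust classifiers.}
\citet{lifang} studied the implicit bias of gradient descent in AT, and \citet{tsilivis} treated steepest descent in general norms. \citet{faghri} related the norm selected by an optimizer to the attacks that the classifier withstands. In our setting the optimizer is fixed and the communication budget selects the norm.

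\paragraph{Distributed model training.}
Guarantees for compressed layerwise methods bound the gradient norm \citep{dat,zhong}, so they cannot distinguish classifiers that all drive the loss to zero. We study the stationary mean of the update instead. For Adam this is the vector field of \citet{dereich}; \citet{heilman} use the same stationary mean to construct a counterexample to convergence. We estimate this mean for the randomized quantizer, with and without LALR.

\section{Problem Formulation}

\paragraph{Adversarial training.}
Let $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le n$, and put $z_i=y_ix_i$. Let $\ell(a)=e^a$ or $\ell(a)=\log(1+e^a)$. For a radius $\epsilon\ge0$ and any $\mu>0$, the objective is
\begin{equation}\label{eq:loss}
\Psi(\theta)=\frac1n\sum_{i=1}^n\ \max_{\|\delta\|_\infty\le\epsilon}\ \ell\Big(-y_i\ip{\theta}{x_i+\delta}-\frac\mu2\|\delta\|_2^2\Big).
\end{equation}
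The quadratic term makes the attack a Lipschitz function of $\theta$, as strong concavity does in \citet{dat}. None of our bounds depends on $\mu$. The case $\epsilon=0$ is standard training.

Let $K=\operatorname{conv}\{z_1,\dots,z_n\}+[-\epsilon,\epsilon]^d$. The \emph{robust margin} and its maximum in $\ell_p$ are
\[
\gamma(\theta)=\min_{G\in K}\ip G\theta=\min_i\ip{z_i}\theta-\epsilon\|\theta\|_1,
\qquad
\gamma_p=\max_{\|\theta\|_p\le1}\gamma(\theta)=\min_{G\in K}\|G\|_q .
\]
Here and below $1/p+1/q=1$, and the last equality is the minimax theorem. We name each margin after the norm placed on $\theta$.

\paragraph{Distributed AT.}
For an integer $b\ge0$, the randomized quantizer is
\[
Q(g)_j=\frac{\|g\|_2}{2^b}\Big\lfloor\frac{2^bg_j}{\|g\|_2}+\upsilon_j\Big\rfloor,\qquad Q(0)=0,
\]
where the $\upsilon_j$ are uniform on $[0,1)$ and independent across coordinates and calls. It is unbiased, and $Q(-g)$ has the law of $-Q(g)$. The case $b=0$ is the ternary quantizer.

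At iteration $t$, worker $m$ computes an estimate $g_t^{(m)}$ of $g_t=\nabla\Psi(\theta_t)$. The server forms $\hat g_t=\frac1M\sum_{m=1}^MQ(g_t^{(m)})$. With weights $a_k=(1-\beta_1)\beta_1^k$ and $w_k=(1-\beta_2)\beta_2^k$, the Adam ratio is, coordinatewise,
\[
u_t=\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}\cdot
\frac{\sum_{0\le k<t}a_k\hat g_{t-k}}{\big(\sum_{0\le k<t}w_k\hat g_{t-k}^2\big)^{1/2}} .
\]
We use $0/0=0$ and, like \citet{zzc}, omit the stability constant. The update is $\theta_{t+1}=\theta_t+\eta_t\tau_tD_t$, where
\begin{align*}
\text{LAMB:}\quad&D_t=-u_t/\|u_t\|_2,&&\tau_t=\min\{\max\{\|\theta_t\|_2,c_l\},c_u\},\\
\text{Adam:}\quad&D_t=-u_t,&&\tau_t=1 .
\end{align*}
A linear classifier has one layer, so LALR normalizes the whole vector. Throughout, $0<c_l\le c_u$, $0<\beta_2<1$ and $0\le\beta_1\le\beta_2^2$. This includes the usual choice $(\beta_1,\beta_2)=(0.9,0.999)$. We write
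\[
\alpha=1-\beta_2,\qquad \lambda=\frac{M2^b}{\sqrt d}.
\]

\section{Methodologies}

\paragraph{The mean update.}
Freeze the negative gradient at a vector $G\ne0$. In units of one quantization step, the summed messages are independent copies $Y_0^G,Y_1^G,\dots$ of the integer vector $2^b\|G\|_2^{-1}\sum_{m=1}^MQ_m(G)$, where the $Q_m$ are independent calls. For a sequence $Y=(Y_k)_{k\ge0}$ of vectors, define
\[
U(Y)_j=\frac{\sum_{k\ge0}a_kY_{k,j}}{\big(\sum_{k\ge0}w_kY_{k,j}^2\big)^{1/2}} .
\]
With $U=U(Y^G)$, the \emph{mean update} is $\bar u(G)=\E U$ for Adam and $\bar u(G)=\E[U/\|U\|_2]$ for LAMB. We compare it with steepest descent in $\ell_p$ through the \emph{alignment}
\[
\Al_p(G,u)=\frac{\ip Gu}{\|G\|_q\|u\|_p}\le1 .
\]
Equality means that $u$ is a steepest descent direction.

\paragraph{Three phases.}
On average, coordinate $j$ receives $\rho_j=M2^b|G_j|/\|G\|_2$ quantization steps per iteration. The root mean square of the $\rho_j$ is $\lambda$. Lemma~\ref{le:response} in the supplement shows that
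\[
|\E U_j|\le\min\{A\rho_j,\ \sqrt{\rho_j},\ 1\},\qquad A=\sum_{k\ge0}\frac{a_k}{\sqrt{w_k}},
\]
and that each bound is nearly attained in its own range. If $\rho_j\ll\alpha$, Adam forgets each nonzero message before the next arrives, and the response is linear. If $\alpha\ll\rho_j\ll1$, it averages many sparse messages, and the response is a square root. If $\rho_j\gg1$, the rounding noise is negligible.

\begin{theorem}\label{th:geometry}
Let $G\neq0$ satisfy $\|G\|_\infty\le\kappa\|G\|_2/\sqrt d$. For each $p\in\{2,3,\infty\}$,
\[
\Al_p(G,\bar u(G))\ge1-e_p-\chi,
\]
where
\begin{equation}\label{eq:errors}
e_2=\frac{3\kappa\lambda}{\alpha},\qquad
e_3=\kappa\lambda+\frac{\kappa^{1/3}\alpha}{2\lambda},\qquad
e_\infty=\frac{2\kappa}{\lambda}.
\end{equation}
For Adam, $\chi=0$. For LAMB, with an absolute constant $C$,
\begin{equation}\label{eq:chi}
\chi=C\log(2d)\Big(\frac{\kappa^2}{\alpha d}+\frac{\kappa}{\sqrt d}\Big).
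\end{equation}
If $M=1$ and $\kappa\lambda\le1$, the term $\kappa\lambda$ can be dropped from $e_3$.
\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:geometry}. \hfill$\square$

\section{Margin Analysis of DAT}

\paragraph{Assumptions.}
We use three conditions.

($\mathcal A1$) The data are robustly separable: $0\notin K$.

($\mathcal A2$) The learning rates are deterministic and positive, $\eta_t\to0$, and $\sum_t\eta_t=\infty$.

($\mathcal A3$) There are a constant $C_g$ and a sequence $\varsigma_t\to0$ such that, for every initialization and every history $\mathcal F_t$ preceding iteration $t$,
\[
\|g_t^{(m)}\|_2\le C_g\|g_t\|_2,\qquad
\E\big[\|g_t^{(m)}-g_t\|_2\mid\mathcal F_t\big]\le\varsigma_t\|g_t\|_2 .
\]

Condition ($\mathcal A3$) describes the large-batch regime. It holds for exact gradients. It also holds when the workers sample from the common dataset with batch sizes tending to infinity (Appendix~\ref{app:prelim}). The analysis of \citet{dat} likewise takes each worker to be unbiased for the global gradient. Arbitrarily partitioned data are covered when the exact gradients are aggregated first and only the server quantizes; this is the case $M=1$.

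From now on,
\[
\kappa=\max_{G\in K}\frac{\sqrt d\,\|G\|_\infty}{\|G\|_2}\in[1,\sqrt d].
\]
For example, $\kappa\le2/c$ if the features lie in $[-1,1]$, $\epsilon\le1$ and $\gamma_2\ge c\sqrt d$.

\paragraph{Technical challenges.}
The gradient tends to zero, so old messages can be much larger than new ones. Moreover, the Adam ratio is discontinuous where a coordinate vanishes, and the attack can drive coordinates of the normalized gradient to zero. Lemma~\ref{le:average} handles both difficulties by a coupling with the frozen process. The quantizer helps here, because it rounds a nearly vanishing coordinate to exactly zero with high probability.

\paragraph{Limiting margin.}
The three phases carry over to the iterates.

\begin{theorem}\label{th:margin}
Suppose that $\mathcal A1$--$\mathcal A3$ hold. For both Adam and LAMB, from every initialization, almost surely $\gamma(\theta_t)\to\infty$ and
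\[
\liminf_{t\to\infty}\frac{\gamma(\theta_t)}{\|\theta_t\|_p}\ \ge\ (1-e_p-\chi)\,\gamma_p
\qquad\text{for each }p\in\{2,3,\infty\},
\]
with $e_p$ and $\chi$ as in Theorem~\ref{th:geometry}.
\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:margin}. \hfill$\square$

\medskip
Thus the training loss tends to zero for all $b$ and $M$, while the selected classifier depends on them. For fixed $\kappa$ and $\beta_2$, the term $\chi$ vanishes as $d\to\infty$. At a given accuracy the three phases then cover every $\lambda$ outside two windows, around $\alpha$ and around $1$. The multiplicative widths of these windows depend only on $\kappa$ and the accuracy. For Adam with $\epsilon=0$, letting $b\to\infty$ gives back the limiting margin of \citet{zzc}.

With a single ternary quantizer, the $\ell_3$ law needs neither high dimension nor a small $\kappa$.

\begin{corollary}\label{co:ternary}
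Suppose that $\mathcal A1$--$\mathcal A3$ hold, $M=1$ and $b=0$. For Adam, almost surely,
\[
\liminf_{t\to\infty}\frac{\gamma(\theta_t)}{\|\theta_t\|_3}\ge\Big(1-\frac{(1-\beta_2)d^{2/3}}2\Big)\gamma_3 .
\]
For LAMB the same holds with a factor that tends to $1$ as $\beta_1,\beta_2\to1$.
\end{corollary}

The $\ell_3$ ball is strictly convex, so the $\ell_3$ max-margin classifier is unique. By compactness, all limit points of $\theta_t/\|\theta_t\|_3$ are arbitrarily close to it once the momentum parameters are close enough to one.

\paragraph{Between the phases.}
One might hope that some interpolating norm describes the limit exactly for every $\lambda$. This fails already for two examples with $\kappa\le\sqrt2$.

\begin{theorem}\label{th:window}
Let $M=1$, $b\ge1$ and $d=2^{2b-1}$, so that $\lambda=\sqrt2$. Take the exponential loss, $\epsilon=0$, exact gradients, learning rates as in $\mathcal A2$, and
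\[
z_1=(\sqrt3\,\mathbf 1,\ \mathbf 1),\qquad z_2=(\mathbf 1,\ \sqrt3\,\mathbf 1),\qquad \mathbf 1\in\R^{d/2}.
\]
For each of Adam and LAMB there are unit vectors $\theta^+,\theta^-$ with the following properties. For each sign and each $\delta>0$, some initialization gives $\theta_t/\|\theta_t\|_2\to\theta^\pm$ with probability at least $1-\delta$. There is no norm for which both $\theta^+$ and $\theta^-$ maximize $\gamma(\theta)/\|\theta\|$.
\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:window}. \hfill$\square$

\section{Consequences for Robustness}

The classifier $\theta$ labels all training points correctly under every $\ell_\infty$ attack of radius less than
\[
r(\theta)=\frac{\min_i\ip{z_i}\theta}{\|\theta\|_1}=\epsilon+\frac{\gamma(\theta)}{\|\theta\|_1}.
\]
The best possible radius is $r^\star=\epsilon+\gamma_1$. Every phase reaches the training radius $\epsilon$. The phases differ in the fraction of the remaining $r^\star-\epsilon$ that they secure; see Table~\ref{tab:phases}.

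\begin{corollary}\label{co:radius}
Suppose that $\mathcal A1$--$\mathcal A3$ hold, and let $p\in\{2,3,\infty\}$. Almost surely,
\[
\liminf_{t\to\infty}\frac{r(\theta_t)-\epsilon}{r^\star-\epsilon}\ge(1-e_p-\chi)\,\kappa^{-2/q}.
\]
Conversely, let $\epsilon\le1$ and let the integer $L\ge2$ divide $d$. There is a dataset with $L/2\le\kappa^2\le9L$ on which the limit superior of this ratio is almost surely at most $11L^{-1/q}$ whenever $e_p+\chi\le1/10$.
\end{corollary}

\begin{table}[h]
\centering
\caption{The three phases. Ranges are shown for fixed $\kappa$ and large $d$.}\label{tab:phases}
\begin{tabular}{cccc}
\toprule
Range of $\lambda=M2^b/\sqrt d$ & Mean step in coordinate $j$ & Margin & Worst-case fraction\\
\midrule
$\lambda\ll1-\beta_2$ & $G_j$ & $\ell_2$ & $\Theta(\kappa^{-1})$\\
$1-\beta_2\ll\lambda\ll1$ & $\operatorname{sign}(G_j)|G_j|^{1/2}$ & $\ell_3$ & $\Theta(\kappa^{-4/3})$\\
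$\lambda\gg1$ & $\operatorname{sign}(G_j)$ & $\ell_\infty$ & $\Theta(\kappa^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Effect of scaling up.}
Fix $b,\beta_1,\beta_2$ and $L$, and take the dataset of Corollary~\ref{co:radius} for $p=\infty$ with $d$ large. One worker is in the $\ell_2$ phase and secures a fraction of at least $0.3/\sqrt L$. Sufficiently many workers are in the $\ell_\infty$ phase and secure at most $11/L$. Hence adding workers, which only makes the aggregated gradient more accurate, can reduce the excess radius by an arbitrarily large factor.

\paragraph{Size of the parameters.}
Consider ResNet-50 on six nodes, as in \citet{dat}, with one norm shared by all $d\approx2.6\times10^7$ coordinates. Then $\lambda\approx0.3$ at 8 bits and $\lambda\approx77$ at 16 bits, so ordinary choices of $b$ lie on both sides of the upper threshold. Our margin theorems concern linear models, and we do not claim that they explain the accuracies reported for that network.

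\section{Conclusions}

An unbiased quantizer changes the geometry of Adam and LAMB. In large-batch DAT on linear models, the number $M2^b/\sqrt d$ selects among the $\ell_2$, $\ell_3$ and $\ell_\infty$ margins, and with them among three worst-case levels of robustness. Our guarantees are asymptotic in time and assume a zero stability constant. Convergence rates, deep networks, two-sided quantization and worker-side quantization of heterogeneous gradients remain open.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Theoretical Results}

The proofs rest on four lemmas. The first two describe the frozen process, and the last two connect it with the iterates.

\subsection{Response of one coordinate}

For $\rho>0$, let $X$ be the sum of $M$ independent copies of $\lfloor\rho/M+\upsilon\rfloor$, and let $X_0,X_1,\dots$ be independent copies of $X$. Define
\[
v=\sum_{k\ge0}w_kX_k^2,\qquad
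\varphi(\rho)=\E\,\frac{\sum_ka_kX_k}{\sqrt v},\qquad\varphi(0)=0 .
\]
Then $v>0$ almost surely, and $\E U_j=\operatorname{sign}(G_j)\varphi(\rho_j)$.

\begin{lemma}\label{le:response}
For every $\rho>0$,
\begin{align}
A\rho\,(1-3\rho/\alpha)&\le\varphi(\rho)\le A\rho,\label{eq:r2}\\
\sqrt\rho\,\big(1-\rho-\alpha/(2\rho)\big)&\le\varphi(\rho)\le\sqrt\rho,\label{eq:r3}\\
1-2/\rho&\le\varphi(\rho)\le1 .\label{eq:rinf}
\end{align}
If $X$ is not constant, then $\varphi(\rho)<1$. If $M=1$ and $\rho\le1$, then $\varphi(\rho)\ge\sqrt\rho\,(1-\alpha/(2\rho))$.
\end{lemma}

\begin{lemma}\label{le:normalize}
Let $G$ be as in Theorem~\ref{th:geometry}, let $U=U(Y^G)$, and let $\chi$ be given by \eqref{eq:chi}. For every $p\in[1,\infty]$,
\[
\Al_p\big(G,\E[U/\|U\|_2]\big)\ge\Al_p(G,\E U)-\chi .
\]
\end{lemma}

\subsection{From the mean update to the iterates}

Put $S_T=\sum_{t\le T}\eta_t$. Let $G_t=G(\theta_t)\in K$ be the positive multiple of $-g_t$ defined in \eqref{eq:G} below.

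\begin{lemma}\label{le:average}
The map $\bar u$ is continuous on $\R^d\setminus\{0\}$. Under $\mathcal A1$--$\mathcal A3$, for every bounded Lipschitz map $h:\R^d\to\R^d$ and every $\delta>0$,
\[
\lim_{T_0\to\infty}\ \sup_{\theta_1}\ \Prob\Big(\exists\,T\ge T_0:\ \Big|\sum_{t\le T}\eta_t\ip{h(\theta_t)}{D_t-\bar u(G_t)}\Big|>\delta S_T\Big)=0 .
\]
In particular, the sum is almost surely $o(S_T)$.
\end{lemma}

\begin{lemma}\label{le:margin}
Under $\mathcal A1$--$\mathcal A3$, almost surely $\gamma(\theta_t)\to\infty$ and
\[
\liminf_{t\to\infty}\frac{\gamma(\theta_t)}{\|\theta_t\|_p}\ge\gamma_p\min_{G\in K}\Al_p(G,\bar u(G)).
\]
\end{lemma}

\section{Proof Details}

\subsection{Preliminaries}\label{app:prelim}

\paragraph{1. Bounded updates.}
By Cauchy--Schwarz and $\beta_1\le\beta_2$,
\begin{equation}\label{eq:B}
U(Y)_j^2\le\sum_k\frac{a_k^2}{w_k}=\frac{(1-\beta_1)^2}{\alpha(1-\beta_1^2/\beta_2)}\le B:=\frac{1-\beta_1}{\alpha}.
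\end{equation}
Hence the vectors $D_t$ are uniformly bounded. If $Y_{k,j}=0$ for all $k<k_0$, the same argument gives
\begin{equation}\label{eq:tail}
U(Y)_j^2\le\sum_{k\ge k_0}a_k^2/w_k .
\end{equation}

\paragraph{2. The gradient.}
Let $H(\theta)=\max_{\|\delta\|_\infty\le\epsilon}\{\ip\theta\delta-\frac\mu2\|\delta\|_2^2\}$ and $f_i(\theta)=H(\theta)-\ip{z_i}\theta$. Then $\Psi=\frac1n\sum_i\ell(f_i)$. The gradient $\nabla H$ is $\theta/\mu$ clipped to $[-\epsilon,\epsilon]^d$, and $H(\theta)\ge\epsilon\|\theta\|_1-\mu d\epsilon^2/2$. We have
\begin{equation}\label{eq:G}
-\nabla\Psi=\Lambda G,\qquad
\Lambda=\frac1n\sum_i\ell'(f_i),\qquad
G=\frac{\sum_i\ell'(f_i)z_i}{\sum_i\ell'(f_i)}-\nabla H\in K .
\end{equation}
The $f_i$ are Lipschitz and $|(\log\ell')'|\le1$. Therefore $\log\Lambda$ and $G$ are Lipschitz on $\R^d$. Under $\mathcal A1$ we have $\|G\|_2\ge\gamma_2>0$, so $\log\|\nabla\Psi\|_2$ is Lipschitz as well.

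The gradient of one example has norm at most $n\Lambda\max_{G\in K}\|G\|_2$, while $\|\nabla\Psi\|_2\ge\Lambda\gamma_2$. So batches of $n_t$ independent uniform samples satisfy $\mathcal A3$ with $\varsigma_t=O(n_t^{-1/2})$.

\paragraph{3. The smoothed margin.}
Put $F=\ell^{-1}(n\Psi)$. Since $F\ge\max_if_i$,
\begin{equation}\label{eq:F}
\gamma(\theta)\ge-F(\theta)-\mu d\epsilon^2/2 .
\end{equation}
Also $-\nabla F=\omega G$, where $\omega=\sum_i\ell'(f_i)/\ell'(F)\le n$. For the exponential loss, $\omega=1$. For the logistic loss, $\ell'=1-e^{-\ell}$ is a subadditive function of $\ell$, so $\omega\ge1$. In both cases $F$ is Lipschitz, and hence so is $\log\omega$. It follows that $\nabla F$ is bounded and Lipschitz.

\paragraph{4. A maximal inequality.}
We use the H\'ajek--R\'enyi--Chow inequality. For square-integrable martingale differences $\xi_t$ and a positive nondecreasing deterministic sequence $s_t$,
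\[
\Prob\Big(\sup_T s_T^{-1}\Big|\sum_{t\le T}\xi_t\Big|>\delta\Big)\le\delta^{-2}\sum_t\frac{\E\xi_t^2}{s_t^2}.
\]

\subsection{Proof of Lemma~\ref{le:response}}

\emph{Upper bounds.} We have $X_k/\sqrt v\le\mathbf 1\{X_k\ge1\}/\sqrt{w_k}$ and $\Prob(X\ge1)\le\E X=\rho$. This gives $\varphi(\rho)\le A\rho$.

For $r\in\{1,2\}$, put $v_r=\sum_kw_kX_k^r$ and $c_k=\E[X_k/\sqrt{v_r}]$. Exchanging $X_k$ and $X_{k+1}$ turns $v_r$ into
\[
v_r'=v_r+(w_k-w_{k+1})(X_{k+1}^r-X_k^r).
\]
By exchangeability,
\[
c_{k+1}-c_k=\tfrac12\,\E\big[(X_{k+1}-X_k)\big(v_r^{-1/2}-(v_r')^{-1/2}\big)\big]\ge0 .
\]
The probability vectors $(a_k)$ and $(w_k)$ have tails $\beta_1^k\le\beta_2^k$, so $\sum_ka_kc_k\le\sum_kw_kc_k$. The $X_k$ are nonnegative integers, so $v=v_2\ge v_1$. For both values of $r$ we obtain
\[
\varphi(\rho)\le\E\,\frac{\sum_kw_kX_k}{\sqrt{v_r}} .
\]
For $r=1$ the right side is $\E\sqrt{v_1}\le\sqrt\rho$. For $r=2$ it is at most $1$ by Cauchy--Schwarz, strictly so if $X$ is not constant.

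\emph{Lower bounds.} Write $X=\sum_mR_m$ for the sum of the $M$ roundings. Each has variance at most $\rho/M$, so $\E X^2\le\rho^2+\rho$. Replacing $R_m$ by an independent copy changes $X$ by at most $1$, and yields a copy of $X$ independent of $R_m$. Hence
\[
\E X^3=\sum_m\E[R_mX^2]\le\rho\,\E(X+1)^2 .
\]
Let $\E_k$ denote expectation under the probability density $X_k/\rho$. Then
\begin{align*}
\E_kv&=(1-w_k)\E X^2+w_k\E X^3/\rho\\
&\le\rho^2+\rho+w_k(1+2\rho)\le\min\{(1+2\rho)(\rho+w_k),\ (\rho+2)^2\}.
\end{align*}
Jensen's inequality gives
\[
\varphi(\rho)=\rho\sum_ka_k\,\E_k[v^{-1/2}]\ge\rho\sum_ka_k(\E_kv)^{-1/2}.
\]
The second entry of the minimum yields $\varphi(\rho)\ge\rho/(\rho+2)$, which proves \eqref{eq:rinf}.

For the first entry, use $(1+x)^{-1/2}(1+y)^{-1/2}\ge1-(x+y)/2$ for $x,y\ge0$. Taking $x=2\rho$ and $y=w_k/\rho\le\alpha/\rho$ proves \eqref{eq:r3}. Taking $x=2\rho$ and $y=\rho/w_k$ gives
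\[
\varphi(\rho)\ge\rho\sum_k\frac{a_k}{\sqrt{w_k}}\Big(1-\rho-\frac{\rho}{2w_k}\Big).
\]
Since $\beta_1\le\beta_2^2$,
\[
\frac1A\sum_k\frac{a_k}{w_k^{3/2}}
=\frac1\alpha\cdot\frac{1-\beta_1\beta_2^{-1/2}}{1-\beta_1\beta_2^{-3/2}}
\le\frac1\alpha\cdot\frac{1-\beta_2^{3/2}}{1-\beta_2^{1/2}}\le\frac3\alpha .
\]
As $\rho+3\rho/(2\alpha)\le3\rho/\alpha$, this proves \eqref{eq:r2}.

Finally, if $M=1$ and $\rho\le1$, then $X\in\{0,1\}$ and $\E_kv\le\rho+\alpha$. This gives the last claim. \qed

\subsection{Proof of Lemma~\ref{le:normalize}}

By symmetry assume $G\ge0$. The variables $V_j=U_j/\sqrt B$ are independent, and they lie in $[0,1]$ by \eqref{eq:B}. Put $N=\E\|V\|_2^2$ and $\psi=\E V$.

\emph{Step 1: $N$ is large.} For a coordinate with rate $\rho>0$, Cauchy--Schwarz gives
\[
\E\frac{X_k^2}{v}\ge\frac{\rho^2}{\E[v\,\mathbf 1\{X_k\ge1\}]}
\ge\frac{\rho^2}{(\rho^2+\rho)(\alpha+\min\{1,\rho\})}\ge\frac14\min\Big\{1,\frac\rho\alpha\Big\}.
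\]
Now $U_j^2\ge\sum_ka_k^2X_k^2/v$ and $\sum_ka_k^2\ge(1-\beta_1)/2$. Hence $\E V_j^2\ge\frac18\min\{\alpha,\rho_j\}$. Since $\rho_j\le\kappa\lambda$ and $\sum_j\rho_j^2=d\lambda^2$,
\[
N\ge\frac18\sum_j\frac{\rho_j^2}{(\kappa\lambda)^2}\min\{\alpha,\kappa\lambda\}
=\frac{d\min\{\alpha,\kappa\lambda\}}{8\kappa^2}.
\]
Because $\lambda\ge d^{-1/2}$, this implies $\chi\ge C\log(2d)/(8N)$. If $N<32\log(2d)$ and $C\ge256$, then $\chi\ge1$, and the lemma holds because both alignments lie in $[0,1]$. So assume $N\ge32\log(2d)$.

\emph{Step 2: the norm is nearly constant.} Let $W_j=\sum_{i\ne j}V_i^2$. It is independent of $V_j$, with mean $N_j\in[N-1,N]$ and variance at most $N_j$. Write $\bar u_j=\E[V_j/(V_j^2+W_j)^{1/2}]$. By Jensen's inequality,
\begin{equation}\label{eq:lower}
\bar u_j\ge\psi_j\,\E[(1+W_j)^{-1/2}]\ge\psi_j/\sqrt{N+1}.
\end{equation}
For $x\ge1/2$ we have $x^{-1/2}\le1-\frac12(x-1)+3(x-1)^2$, and the right side is positive for all real $x$. The Chernoff bound gives $\Prob(W_j<N_j/2)\le e^{-N_j/8}$. Splitting on this event,
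\[
\bar u_j\le\psi_jN_j^{-1/2}(1+3/N_j)+e^{-N_j/8}.
\]
Since $V_j\ge V_j^2$, we have $\|\psi\|_p\ge\|\psi\|_1/d\ge N/d$. Therefore, with absolute constants $C_1,C_2$,
\[
\|\bar u\|_p\le\frac{\|\psi\|_p}{\sqrt N}\Big(1+\frac{C_1}N+d^2e^{-(N-1)/8}\Big)
\le\frac{\|\psi\|_p}{\sqrt N}\Big(1+\frac{C_2}N\Big),
\]
where we used $d^2\le e^{N/16}$. Together with \eqref{eq:lower}, this gives $\Al_p(G,\bar u)\ge\Al_p(G,\psi)-(C_2+1)/N$. The lemma follows for a large enough $C$. \qed

\subsection{Proof of Theorem~\ref{th:geometry}}\label{app:geometry}

By Lemma~\ref{le:normalize} it suffices to treat Adam. Assume $G\ge0$, so that $G$ is proportional to the vector $\rho=(\rho_j)$. Put $A_2=A$ and $A_3=A_\infty=1$. The upper bounds of Lemma~\ref{le:response} read $\varphi(\rho_j)\le A_p\rho_j^{q-1}$. Hence $\|\bar u\|_p\le A_p\|\rho\|_q^{q-1}$, and
\[
\Al_p(G,\bar u)\ge\frac{\sum_j\rho_j\varphi(\rho_j)}{A_p\sum_j\rho_j^q}.
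\]
The lower bounds of the lemma now give
\[
1-\Al_2\le\frac{3\max_j\rho_j}\alpha,\qquad
1-\Al_3\le\max_j\rho_j+\frac\alpha2\cdot\frac{\sum_j\rho_j^{1/2}}{\sum_j\rho_j^{3/2}},\qquad
1-\Al_\infty\le\frac{2d}{\sum_j\rho_j}.
\]
We have $\max_j\rho_j\le\kappa\lambda$ and $\frac1d\sum_j\rho_j^2=\lambda^2$. So $\frac1d\sum_j\rho_j^q\ge\lambda^q\kappa^{q-2}$ for $1\le q\le2$. This settles $p=2$ and $p=\infty$. For $p=3$, the power mean inequality gives
\[
\frac{\sum_j\rho_j^{1/2}}{\sum_j\rho_j^{3/2}}\le\Big(\frac1d\sum_j\rho_j^{3/2}\Big)^{-2/3}\le\frac{\kappa^{1/3}}\lambda .
\]
If $M=1$ and $\kappa\lambda\le1$, the last claim of Lemma~\ref{le:response} removes the term $\max_j\rho_j$. \qed

\subsection{Proof of Lemma~\ref{le:average}}

Constants in this proof may depend on the data and the parameters of the algorithm, but not on $t$, the initialization or the history.

\emph{Step 1: rescaled messages.} For a given $t$, put $Y_k=-M2^b\hat g_{t-k}/\|g_t\|_2$ for $k<t$, and $Y_k=0$ otherwise. Then $-u_t$ equals $U(Y)$ times a positive scalar that tends to $1$.

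Let $\nu=\beta_2^{-1/4}>1$. Since $\log\|\nabla\Psi\|_2$ is Lipschitz and $\eta_t\to0$,
\[
\log\frac{\|g_{t-k}\|_2}{\|g_t\|_2}\le C_1\sum_{i=t-k}^{t-1}\eta_i\le C_2+k\log\nu .
\]
Also $\|Q(g)\|_\infty\le\|g\|_2$. By $\mathcal A3$, therefore,
\begin{equation}\label{eq:dom}
\|Y_k\|_\infty\le C_3\nu^k,\qquad\text{and}\qquad
\sum_ka_k\nu^k<\infty,\quad\sum_kw_k\nu^{2k}<\infty .
\end{equation}

\emph{Step 2: coupling.} Consider a sequence of times $t$, lags $L$ and histories $\mathcal F_{t-L}$ along which
\[
L\to\infty,\qquad t-L\to\infty,\qquad\sum_{i=t-L}^t\eta_i\to0,\qquad G_{t-L}\to G\in K .
\]
We claim that $\E[D_t\mid\mathcal F_{t-L}]\to\bar u(G)$. All probabilities in this step are conditional on the history.

Fix $k$. By \eqref{eq:G} and $\mathcal A3$, each $-g^{(m)}_{t-k}/\|g_t\|_2$ converges in probability to $G/\|G\|_2$. Realize the negative messages as $Q(-g^{(m)}_{t-k})$. Build $Y^G_k$ from the same uniform variables when $k\le L$, and from fresh ones when $k>L$. For real $x,x'$,
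\[
\Prob\big(\lfloor x+\upsilon\rfloor\ne\lfloor x'+\upsilon\rfloor\big)\le|x-x'| .
\]
So at lag $k$ the two processes produce the same $Md$ integers with probability tending to one. Consequently $Y_k-Y_k^G\to0$ in probability. Within a coordinate, the $M$ frozen integers never have opposite signs. Hence, with probability tending to one,
\begin{equation}\label{eq:zeros}
Y^G_{k,j}=0\ \Longrightarrow\ Y_{k,j}=0\qquad\text{for all }j .
\end{equation}

By \eqref{eq:dom}, the numerators of $U(Y)_j$ and $U(Y^G)_j$ differ by a quantity that tends to zero in probability, and so do the denominators. If $G_j\ne0$, the frozen denominator is almost surely positive and has a fixed law, so $U(Y)_j-U(Y^G)_j\to0$ in probability. If $G_j=0$, then $U(Y^G)_j=0$, and $U(Y)_j\to0$ in probability by \eqref{eq:zeros} and \eqref{eq:tail}. Bounded convergence proves the claim for Adam.

For LAMB, normalization is continuous away from $0$. If $\beta_1>0$, then $U(Y^G)\ne0$ almost surely. If $\beta_1=0$, then $U(Y^G)=0$ means $Y_0^G=0$. In that case \eqref{eq:zeros} gives $U(Y)=0$ outside an event of vanishing probability. This proves the claim for LAMB.

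The same coupling, applied to the frozen processes of a convergent sequence of vectors $G$, shows that $\bar u$ is continuous.

\emph{Step 3: a uniform estimate.} For every $\delta'>0$ there are $L$ and $t_0$ such that
\begin{equation}\label{eq:uniform}
\big\|\E[D_t\mid\mathcal F_{t-L}]-\bar u(G_{t-L})\big\|_2\le\delta'
\end{equation}
for all $t\ge t_0$ and all histories. Otherwise, for every $L$ we could choose a violation with $t\ge2L$ and $\sum_{i=t-L}^t\eta_i\le1/L$. Since $K$ is compact, $G_{t-L}$ would converge along a subsequence. This contradicts Step 2 and the continuity of $\bar u$.

\emph{Step 4: summation.} With this $L$, define for $t>L$
\[
\xi_t=\ip{h(\theta_{t-L})}{D_t-\E[D_t\mid\mathcal F_{t-L}]} .
\]
We have $\theta_t-\theta_{t-L}\to0$ uniformly, and $\bar u$ is uniformly continuous on $K$. Choose $\delta'$ small. By \eqref{eq:uniform}, $\xi_t$ then differs from $\ip{h(\theta_t)}{D_t-\bar u(G_t)}$ by at most $\delta/4$ after a deterministic time. The earlier terms contribute a bounded amount. It remains to bound $|\sum_{L<t\le T}\eta_t\xi_t|$ by $\delta S_T/2$.

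Along each residue class modulo $L+1$, the $\xi_t$ are bounded martingale differences. Apply the maximal inequality to each class with $s_t=\max\{S_t,S_{T_0}\}$. The probability of a violation at some $T\ge T_0$ is at most a constant times
\[
\sum_t\frac{\eta_t^2}{\max\{S_t,S_{T_0}\}^2}.
\]
This tends to zero as $T_0\to\infty$ by dominated convergence, since $\eta_t$ is bounded and $\sum_t\eta_t/S_t^2<\infty$. \qed

\subsection{Proofs of Lemma~\ref{le:margin}, Theorem~\ref{th:margin} and Corollary~\ref{co:ternary}}\label{app:margin}

\begin{proof}[Proof of Lemma~\ref{le:margin}]
Each $\bar u(G)_j$ has the sign of $G_j$. By continuity and compactness, $c=\min_{G\in K}\Al_p(G,\bar u(G))$ is positive, and
\[
P_T=\sum_{t\le T}\eta_t\tau_t\|\bar u(G_t)\|_p
\]
lies between two positive multiples of $S_T$.

The factor $\tau_t$ is a bounded Lipschitz function $\tau$ of $\theta_t$. Applying Lemma~\ref{le:average} to $\tau$ times each coordinate vector gives, almost surely,
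\begin{equation}\label{eq:track}
\theta_{T+1}=\sum_{t\le T}\eta_t\tau_t\bar u(G_t)+o(S_T).
\end{equation}
Hence $\|\theta_{T+1}\|_p\le P_T+o(S_T)$.

Next, $\nabla F$ is Lipschitz and $\sum_{t\le T}\eta_t^2=o(S_T)$. Lemma~\ref{le:average} with $h=\tau\omega G$ gives
\begin{align*}
-F(\theta_{T+1})
&=\sum_{t\le T}\eta_t\tau_t\,\omega(\theta_t)\ip{G_t}{D_t}+o(S_T)\\
&=\sum_{t\le T}\eta_t\tau_t\,\omega(\theta_t)\ip{G_t}{\bar u(G_t)}+o(S_T)
\ \ge\ c\,\gamma_pP_T-o(S_T).
\end{align*}
The inequality uses $\omega\ge1$ and $\|G_t\|_q\ge\gamma_p$. Both claims now follow from \eqref{eq:F}.
\end{proof}

Theorem~\ref{th:margin} follows by inserting Theorem~\ref{th:geometry} into Lemma~\ref{le:margin}.

\begin{proof}[Proof of Corollary~\ref{co:ternary}]
Here $\lambda=d^{-1/2}$ and $\kappa\le\sqrt d$, so $\kappa\lambda\le1$. For Adam we may therefore take $e_3=\kappa^{1/3}\alpha/(2\lambda)\le\alpha d^{2/3}/2$.

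For LAMB, assume $G\ge0$. The messages in coordinate $j$ are Bernoulli variables. Both $\sum_ka_kX_k$ and $v$ have mean $\rho_j$ and variance at most $1-\beta_1$. Fix $\delta>0$. As $\beta_1\to1$, we get $U_j-\sqrt{\rho_j}\to0$ in probability, uniformly over $\rho_j\ge\delta$. For $\rho_j<\delta$, \eqref{eq:r3} gives $\E|U_j-\sqrt{\rho_j}|\le2\sqrt\delta$. Moreover $\sum_j\rho_j\ge1$. Hence $\bar u(G)$ converges, uniformly in $G$, to the unit vector along $(\sqrt{\rho_j})_j$. That vector has $\Al_3=1$, and Lemma~\ref{le:margin} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:window}}\label{app:window}

\emph{The two directions.} We have $\|z_1\|_2=2^b$. At $G=z_1$, the rates are therefore $\sqrt3$ on the first block and $1$ on the second. On the second block the rounding is deterministic, so $U_j=1$. On the first block, $\E U_j=\varphi(\sqrt3)<1$ by Lemma~\ref{le:response}. Given the other coordinates, $1/\|U\|_2$ is a decreasing function of $U_j$. So on the first block,
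\[
\E[U_j/\|U\|_2]\le\varphi(\sqrt3)\,\E[1/\|U\|_2]<\E[1/\|U\|_2].
\]
For both optimizers it follows that $\bar u(z_1)=(a\mathbf 1,a'\mathbf 1)$ with $0<a<a'$, and
\begin{equation}\label{eq:drift}
\ip{z_2-z_1}{\bar u(z_1)}=\tfrac d2(\sqrt3-1)(a'-a)>0 .
\end{equation}
Let $\theta^+$ be the unit vector along $\bar u(z_1)$. Let $\theta^-$ be obtained by exchanging its blocks.

\emph{Convergence.} Put $\Delta_t=\ip{z_2-z_1}{\theta_t}$, so that $G_t=(z_1+e^{-\Delta_t}z_2)/(1+e^{-\Delta_t})$. By \eqref{eq:drift} and continuity, there are $\Delta_0,c>0$ such that
\[
\tau_t\ip{z_2-z_1}{\bar u(G_t)}\ge2c\qquad\text{whenever }\Delta_t\ge\Delta_0 .
\]
By Lemma~\ref{le:average} and the boundedness of the updates, there is a constant $C_0$, independent of $\theta_1$, such that with probability at least $1-\delta$,
\[
\Big|\sum_{t\le T}\eta_t\tau_t\ip{z_2-z_1}{D_t-\bar u(G_t)}\Big|\le cS_T+C_0\qquad\text{for all }T .
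\]
Start from $\Delta_1\ge\Delta_0+C_0$. On this event, induction gives $\Delta_{T+1}\ge\Delta_0+cS_T$ for all $T$. Thus $G_t\to z_1$, and \eqref{eq:track} yields $\theta_t/\|\theta_t\|_2\to\theta^+$. Exchanging the blocks gives the claim for $\theta^-$.

\emph{No norm.} By \eqref{eq:drift} and symmetry, $\gamma(\theta^+)=\ip{z_1}{\theta^+}=\gamma(\theta^-)>0$, while
\[
\gamma(\theta^++\theta^-)=\ip{z_1}{\theta^+}+\ip{z_2}{\theta^+}>2\gamma(\theta^+).
\]
If both vectors maximized $\gamma(\theta)/\|\theta\|$, their norms would be equal. By the triangle inequality, their sum would then have a strictly larger ratio, a contradiction. \qed

\subsection{Proof of Corollary~\ref{co:radius}}

For $G\in K$ and $1\le q\le2$,
\[
\|G\|_q^q\ge\|G\|_2^2\,\|G\|_\infty^{q-2}\ge d\kappa^{-2}\|G\|_\infty^q\ge d\kappa^{-2}\gamma_1^q .
\]
Hence $\gamma_p\ge d^{1/q}\kappa^{-2/q}\gamma_1$. Since $\|\theta\|_1\le d^{1/q}\|\theta\|_p$, the lower bound follows from Theorem~\ref{th:margin}.

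For the converse, put $k=d/L$. Let $G^0$ have $k$ coordinates equal to $1$ and the others equal to $L^{-1/q}$. Take the single example $z_1=G^0+\epsilon\mathbf 1$, with $\mathbf 1\in\R^d$. Then $K=G^0+[0,2\epsilon]^d$, so
\[
\gamma_1=1,\qquad\gamma_p=\|G^0\|_q=\big(k(2-1/L)\big)^{1/q}\ge\sqrt{3/2}\;k^{1/q}.
\]
Every $G\in K$ has $\|G\|_\infty\le3$ and $\|G\|_2^2\ge k$, while $\|G^0\|_2^2\le2k$. Thus $L/2\le\kappa^2\le9L$.

Suppose that $e_p+\chi\le1/10$. Since $0.9\sqrt{3/2}>1.1$, Theorem~\ref{th:margin} gives $\gamma(\theta_t)\ge1.1\,k^{1/q}\|\theta_t\|_p$ for all large $t$, almost surely. For such $t$,
\[
\gamma(\theta_t)\le\ip{G^0}{\theta_t}\le k^{1/q}\|\theta_t\|_p+L^{-1/q}\|\theta_t\|_1
\le\frac{\gamma(\theta_t)}{1.1}+L^{-1/q}\|\theta_t\|_1 .
\]
Rearranging gives $r(\theta_t)-\epsilon=\gamma(\theta_t)/\|\theta_t\|_1\le11L^{-1/q}$. \qed

\end{document}
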